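\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[margin=1in]{geometry}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Halve}{\mathsf{Halve}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Phase Retrieval and Nonlinear Recovery with Outliers\\ at the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many nonlinear measurements are needed to recover a signal efficiently when $k$ of them are replaced by adversarial values. We treat every nondegenerate analytic multi-index model, a class that contains phase retrieval, low-rank matrix and tensor recovery, and neural networks of fixed width. Our measurement vectors are standard Gaussian, but each is correlated with a bounded number of others. For a well-conditioned signal with $\mathsf{N}$ real parameters and $k=O(\mathsf N)$ outliers, we show that $(1+\eps)\mathsf{N}+2k$ measurements suffice for recovery in polynomial time. With $(1+\eps)\mathsf{N}+k$ measurements we recover a list of constant size, so the fraction of outliers may be any constant below one. For phase retrieval in dimension $n$ we also recover all signals simultaneously, from $(2+\eps)n+2k$ measurements in the real case and $(4+\eps)n+2k$ in the complex case. The decoder converges linearly, is stable under dense bounded noise, and needs to know neither $k$ nor the noise level. All these thresholds are optimal among all measurement vectors and all stable decoders.
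\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $x\in\F^n$, where $\F=\R$ or $\C$, given the intensities $|a_i^*x|^2$. It is the basic model of imaging with detectors that cannot record phase. It is also the simplest member of the family of \emph{multi-index models}
\begin{equation}
y_i=\varphi(a_i^*X),\qquad i=1,\dots,m,
\end{equation}
where $X\in\F^{n\times r}$ is unknown, $r$ is fixed, and $\varphi:\F^r\to\R$ is a known function that we call the \emph{sensor}. The sensor $\|\zeta\|^2$ gives quadratic measurements of the low-rank matrix $XX^*$. Over the reals, $\zeta_1\zeta_2$ gives bilinear measurements, $\sum_j\zeta_j^3$ gives measurements of a low-rank tensor, and $\sum_j\tanh\zeta_j$ gives a two-layer network.

When the $a_i$ are independent Gaussian vectors, phase retrieval can be solved from a nearly linear or linear number of measurements by convex \cite{CSV} and nonconvex \cite{CC} methods. Other sensors are much harder. For $\varphi(\zeta)=\zeta^2e^{-\zeta^2}$, statistical query and low-degree algorithms need about $n^2$ measurements, although $O(n)$ carry enough information \cite{DPLB}.

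\subsection{Outlier-Robust Recovery}

Zhang, Chi and Liang \cite{ZCL} proposed to judge a phase retrieval algorithm by three criteria at once: the number of measurements, the running time, and the number $k$ of arbitrary outliers that it tolerates. They showed that gradient descent, truncated by the median of the residuals, corrects a small constant fraction of outliers among $O(n\log n)$ measurements. They also expected the approach to extend to other problems. This leaves two questions. What is the best possible trade-off between the three criteria, and how much does it depend on the sensor?

Counting gives a limit. Put $d=\dim_\R\F$ and $p=dr$, so that $X$ has $pn$ real parameters. An adversary can erase $k$ measurements, and can confuse two signals whose measurements differ in $2k$ places. Hence about $pn+k$ measurements are needed to confine $X$ to a short list, and about $pn+2k$ to identify it. If all signals must be recovered with the same vectors, the term $pn$ grows; for phase retrieval it becomes the injectivity threshold, which is about $2dn$. Our goal is to attain these limits in polynomial time, with a noise amplification that does not grow with $n$.

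\subsection{Correlated Gaussian Measurements and Quantile Pruning}

We keep each $a_i$ standard Gaussian but allow sparse correlations among them. The measurements come in groups of constant size. Up to a small perturbation, each group depends on boundedly many linear forms in the signal, so it can be decoded by exhaustive search. The difficulty is that the adversary decides how many measurements survive in each group. If a group had a fixed rate, the adversary could leave most groups just short of decodable and waste the surplus on a few.

We remove this loss by superposition. The inputs of a group are divided into levels with rapidly decreasing weights. However many measurements survive, they determine a proportional number of top levels to constant accuracy, up to a short list. This step uses only that the level sets of $\varphi$ are hypersurfaces that are transversal to any given direction at most points, which is why the thresholds do not depend on the sensor. An expander then evens out the recovered information, and a spectral computation assembles the local lists into a bounded global list.

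This procedure halves the error but multiplies the number of candidates. To iterate it, we prune measurements by their residuals, as in \cite{ZCL}. If a high quantile of the residuals of some candidate is small, we keep only that candidate. Otherwise we keep all candidates, and each permanently discards the measurements that it fails to explain. The second case can occur only boundedly often along any line of descent.

\medskip
\noindent\textbf{\emph{Main Result (informal):}} For every nondegenerate analytic sensor, any $(1+\eps)pn$ correct measurements among $m=O(n)$ suffice to recover a fixed signal, stably and efficiently, up to a list of constant size. If the correct measurements outnumber the outliers by $(1+\eps)pn$, recovery is unique. For phase retrieval the same holds for all signals at once, with $2dn$ in place of $pn$. No method can do with fewer measurements, up to the factor $1+\eps$.
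\medskip

The results have two limitations. They concern designed correlations, and we claim nothing for independent Gaussian vectors. Also, the constants are independent of $n$ but extremely large. We therefore regard the algorithm as a proof of what is achievable, and report no experiments.

\subsection{Related Work}

For independent Gaussian vectors, phase retrieval with a constant fraction of outliers has been solved from $O(n)$ measurements by convex programming \cite{Hand,HV} and by composite optimization \cite{DR}. Huang, Li and Xu found the thresholds $0.1185$ for robust PhaseLift \cite{HLX1} and $0.2043$ for the global minimizer of a nonconvex absolute loss \cite{HLX2}. There are extensions to low-rank matrices \cite{LSC}, to corrupted measurement vectors \cite{DB,DCB}, and to general multi-index models with polynomially many samples \cite{DIKR} or queries \cite{DKKTZ}. A majority of outliers is studied in list-decodable regression \cite{KKK,RY}, where the known algorithms use a high power of $n$ samples and there is evidence that this is necessary \cite{DKPPS}. None of these results gives a sharp trade-off between $m$ and $k$.

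Without outliers, injectivity of phase retrieval needs $2n-1$ real vectors \cite{BCE} or $4n-O(\log n)$ complex vectors \cite{HMW,BCMN}. Kech \cite{Kech} recovers all complex signals efficiently from $5n-6$ measurements, without a dimension-free stability bound. In compressed sensing, spatial coupling attains the information-theoretic limit for random signals and noise \cite{KMSSZ,DJM}. It is the closest precedent for closing a computational gap by designing the measurements.

Several of our tools come from coding theory. The expander layer is that of Alon, Edmonds and Luby \cite{AEL}. Srivastava and Tulsiani \cite{ST} list decode such codes up to capacity over large finite alphabets, and our assembly of local lists is a spectral version of their argument. In their setting a whole group is a single symbol, whereas our adversary corrupts individual scalars. Superposition is due to Cover \cite{Cover}. Lemma~\ref{lem:lists} adapts the linear independence argument of Zyablov and Pinsker \cite{ZP}. Lemma~\ref{lem:exp} combines the local-to-global argument of \cite{BRS} with the power scheme of \cite{HMT}. The last decoding step uses Kashin's theorem \cite{Kashin} and $\ell_1$ regression \cite{CT}.

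\subsection{Paper Organization and Notations}

Section~\ref{sec:alg} describes the measurements, the algorithm and the guarantees. Section~\ref{sec:road} gives preliminaries and the proof roadmap. Section~\ref{sec:coarse} analyzes the main subroutine. Sections~\ref{sec:general} and~\ref{sec:pr} treat general sensors and phase retrieval, and Section~\ref{sec:concl} concludes. The Appendix contains the supporting proofs and the lower bounds.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\|\zeta-Y\|$ for the distance from a point to a set. Elements of $\F^r$ are rows, and $\partial_u\varphi(\zeta)=\frac{d}{dt}\varphi(\zeta+tu)|_{t=0}$ with $t$ real. A standard Gaussian over $\F$ has unit second moment. Nets are subsets of the sets that they cover. Arithmetic on reals, comparisons, square roots and evaluations of $\varphi$ and its gradient cost one operation each.

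\section{Algorithms and Performance Guarantees}\label{sec:alg}

We consider measurements with both dense noise and outliers,
\begin{equation}\label{eq:model}
y_i=\varphi(a_i^*X)+w_i+\eta_i,\qquad i=1,\dots,m,\qquad \|\eta\|_0\le k .
\end{equation}
The vectors $w$ and $\eta$ may depend on $X$ and on all the $a_i$. The sensor is real analytic and \emph{nondegenerate}, meaning that $\partial_u\varphi\not\equiv0$ for every $u\ne0$. Its symmetries are
\[
\cG=\{Q\in\F^{r\times r}:\varphi(\zeta Q)=\varphi(\zeta)\text{ for all }\zeta\}.
\]
No singular $Q$ lies in $\cG$, since $\varphi$ would be constant along its left kernel. So $\cG$ is a group that is closed in $\F^{r\times r}$, and its bounded subsets have bounded inverses. We measure the error by
\[
\dist(Z,X)=\min_{Q\in\cG}\|Z-XQ\| .
\]
For phase retrieval this is the usual distance up to a global phase.

Throughout, we fix $\eps\in(0,1)$ and $\Lambda\ge2p+1$, and assume that $m\le\Lambda n$ and that $n$ is large. Let $\cX$ be the set of $X\in\F^{n\times r}$ with $\|X\|\le\Lambda$ and smallest singular value at least $1/\Lambda$. Unless stated otherwise, constants $c,C,L$ and the $O(\cdot)$ notation depend only on $\varphi$, $\eps$ and $\Lambda$.

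\subsection{Measurement Vectors}\label{sec:design}

The design has bounded integer parameters $D,\kappa,\Delta,B$, weights $1=\delta_1>\dots>\delta_D>0$, and a number $\tau\in(0,1)$. Put
\[
b=\Delta B,\qquad P=pDb,\qquad M=\lfloor m/P\rfloor,\qquad N=M\kappa b .
\]
We use a $\Delta$-regular bipartite multigraph with $M$ left vertices, called \emph{blocks}, and $M$ right vertices, called \emph{groups}. Let $\Gamma$ be its biadjacency matrix divided by $\Delta$. By \cite{MSS}, for all $M$ and $\Delta\ge3$ the graph can be chosen so that
\begin{equation}\label{eq:ram}
\|\Gamma-\mathbf 1\mathbf 1^T/M\|_\op\le\lambda:=2/\sqrt\Delta .
\end{equation}
We also use fixed matrices $E\in\F^{Db\times\kappa b}$ and $F_g\in\F^{P\times Db}$, one for each group $g$. They are chosen in Section~\ref{sec:coarse}. Cut $E$ into $\Delta D$ submatrices of $B$ rows. At each block, index these as $E_{e,j}$ by an incident edge $e$ and a \emph{level} $j\in[D]$.

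Let $G\in\F^{N\times n}$ be standard Gaussian, cut into submatrices $G_\ell$ of $\kappa b$ rows. For $h\in\F^n$, define
\begin{equation}\label{eq:enc}
v_\ell=\frac{G_\ell h}{\sqrt{\kappa b}},\qquad
u_{e,j}=\frac{E_{e,j}v_\ell}{\sqrt B}\quad(e\ni\ell),\qquad
q_{g,j}=\frac{(u_{e,j})_{e\ni g}}{\sqrt\Delta}\in\F^b .
\end{equation}
We call the vectors $u_{e,j}$ \emph{pieces}. Group $g$ owns $P$ indices of $[m]$ and outputs on them
\begin{equation}\label{eq:super}
F_g\,(\delta_1q_{g,1};\dots;\delta_Dq_{g,D})\in\F^P .
\end{equation}
The remaining $m-MP$ outputs are zero. The full output is $SGh$, where $S$ has $O(1)$ nonzero entries in each row and column. Finally, let $G'\in\F^{m\times n}$ be an independent standard Gaussian matrix, and set
\begin{equation}\label{eq:A}
a_i^*=\frac{S_iG+\tau G_i'}{s_i},\qquad s_i^2=\|S_i\|^2+\tau^2 .
\end{equation}
The matrix with these rows is $A=\bar S\,(G;G')$, where $\bar S$ is sparse and has unit rows. Thus each $a_i$ is exactly standard Gaussian, and is independent of the collection of all but $O(1)$ of the others. Given $G$, the $a_i$ are independent, and their Gaussian parts have scales $\tau_i=\tau/s_i\ge c$. The decoder knows the whole design.

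\subsection{Quantile-Pruned Decoding}

Algorithm~\ref{alg:main} calls a subroutine $\Halve(Z,\rho)$, built in Sections~\ref{sec:coarse}--\ref{sec:pr}. It always returns a nonempty list of at most $L_0=O(1)$ points within distance $\rho$ of $Z$, in $O(n^2\log n)$ operations. Its purpose is to turn an estimate with error $\rho$ into a list containing one with error $\rho/2$.

\begin{algorithm}[ht]
\caption{Quantile-Pruned Decoding}\label{alg:main}
\textbf{Input:} $y$, the design, and the number of iterations $T$.\\
\textbf{Parameters:} a threshold $\alpha$, an integer $J\ge1$, and a number $\beta$.\\
\textbf{Initialization:} a single node $(Z,I)=(0,[m])$.\\
\textbf{Loop:} for $t=0,\dots,T-1$, put $\rho_t=2^{-t}\Lambda$ and process each node $(Z,I)$ as follows.
\begin{enumerate}
\item Starting from $Z$, apply $\Halve$ to all current points $J$ times, with radii $\rho_t,\rho_t/2,\dots,2^{1-J}\rho_t$. For each resulting candidate $Z'$, let
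\[
I(Z')=\{i\in I:\ |y_i-\varphi(a_i^*Z')|\le\alpha2^{-J}\rho_t\}.
\]
\item \emph{Keep:} if some candidate has $|I(Z')|\ge|I|-\eps n/8$, replace the node by one such $(Z',I)$.
\item \emph{Split:} otherwise, replace the node by all the nodes $(Z',I(Z'))$.
\end{enumerate}
\textbf{List output:} the points $Z$ of all the final nodes.\\
\textbf{Single output:} the point of the list whose $\lceil(m+\beta n)/2+3\eps n/8\rceil$-th smallest absolute residual is least.
\end{algorithm}

\subsection{Performance Guarantees}

Our first theorem shows that the parameter count is achievable for every sensor.

\begin{theorem}[General sensors]\label{thm:general}
Let $\varphi$ be real analytic and nondegenerate, let $(p+\eps)n\le m\le\Lambda n$, and put $\beta=p$. The parameters can be chosen so that Algorithm~\ref{alg:main} uses $O(Tn^2\log n)$ operations and lists at most $L$ matrices, all of norm at most $4\Lambda$. Moreover, for each $X\in\cX$, with probability at least $1-e^{-cn}$, the following hold simultaneously for all $k$, $w$, $\eta$ and $T\ge1$.
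\begin{enumerate}
\item[(a)] If $m\ge(p+\eps)n+k$, some $Z$ in the list satisfies
\begin{equation}\label{eq:err}
\dist(Z,X)\le C\,(2^{-T}+\|w\|_\infty).
\end{equation}
\item[(b)] If $m\ge(p+\eps)n+2k$, the single output satisfies \eqref{eq:err}.
\end{enumerate}
\end{theorem}

In terms of the outlier fraction $s=k/m$, unique recovery needs $(p+\eps)n/(1-2s)$ measurements for any fixed $s<1/2$, and list recovery needs $(p+\eps)n/(1-s)$ for any fixed $s<1$. Part (a) also separates mixtures. If an adversary assigns the measurements to several fixed signals, every signal that receives $(p+\eps)n$ of them is recovered.

For phase retrieval, the signal too may be chosen after the measurement vectors. Here we run the algorithm at $O(1)$ scales given by quantiles of $y$ and pool the lists; see Section~\ref{sec:scale}.

\begin{theorem}[Phase retrieval of all signals]\label{thm:pr}
Let $r=1$, $\varphi(\zeta)=|\zeta|^2$, $\beta=2d$ and $(2d+\eps)n\le m\le\Lambda n$. The parameters can be chosen so that the algorithm uses $O(Tn^2\log n)$ operations and lists at most $L$ vectors. With probability at least $1-e^{-cn}$, the following hold simultaneously for all $x\in\F^n\setminus\{0\}$ and all $k$, $w$, $\eta$ and $T\ge1$.
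\begin{enumerate}
\item[(a)] If $m\ge(2d+\eps)n+k$, some $z$ in the list satisfies
\begin{equation}\label{eq:errpr}
\dist(z,x)\le C\Big(2^{-T}\|x\|+\frac{\|w\|_\infty}{\|x\|}\Big).
\end{equation}
\item[(b)] If $m\ge(2d+\eps)n+2k$, the single output satisfies \eqref{eq:errpr}.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:errpr} has the same form as the guarantee for median-TWF in \cite{ZCL}. The cost per iteration also has the same order as that of median-TWF on its $n\log n$ measurements. The last theorem shows that all the thresholds are sharp up to $\eps n$.

\begin{theorem}[Optimality]\label{thm:lower}
Consider any measurement vectors and any decoder that lists at most $L$ estimates. The decoder may be told $k$ and a bound $\omega>0$ on $\|w\|_\infty$, and $L,C$ may depend on $n$.
\begin{enumerate}
\item[(a)] Suppose that for each $X\in\cX$, with probability at least $1/2$ over the vectors, the list contains, for all $\omega,w,\eta$, some $Z$ with $\|Z\|\le4\Lambda$ and $\dist(Z,X)\le C\omega$. Then $m\ge p(n-r)+k$. If $L=1$, then $m\ge p(n-r)+2k$.
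\item[(b)] In phase retrieval with fixed vectors, suppose that for all $x\ne0$ and all $\omega,w,\eta$ the list contains some $z$ with $\dist(z,x)\le C\omega/\|x\|$. Then $m\ge m_*+k$, where $m_*=2n-1$ over $\R$ and $m_*=4n-2\log_2n-3$ over $\C$. If $L=1$, then $m\ge m_*+2k$.
\end{enumerate}
\end{theorem}

\section{Preliminaries and Proof Roadmap}\label{sec:road}

Both upper bounds rest on two statements. Proposition~\ref{prop:coarse} solves a geometric problem to constant accuracy and does not involve the sensor; it yields $\Halve$. Proposition~\ref{prop:loop} shows that $\Halve$ and a lower bound on one quantile of the residuals imply linear convergence. What remains for each theorem is to verify the hypotheses of these two propositions.

\subsection{Properties of Gaussian Matrices, Expanders and Level Sets}

A standard Gaussian $q'\times q$ matrix with $q'\ge q$ has operator norm at most $3\sqrt{q'}$ with probability at least $1-2e^{-cq'}$. We often use Markov's inequality in the following form: if $\|A\|_\op\le K\sqrt n$, then for every matrix $V$ and every $\xi>0$,
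\begin{equation}\label{eq:markov}
\text{all but $\xi n$ rows of $AV$ have norm at most $K\|V\|/\sqrt\xi$.}
\end{equation}
The next four lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:count}
Let $C\ge1$, $\xi>0$ and $a\in\{1,2\}$, and let $\gamma>0$ be small enough in terms of $C$ and $\xi$. Let $m,q\le Cn$ and $|\cN|\le(C/\gamma)^q$. Suppose that each $v\in\cN$ has $m$ independent events, each of probability at most $(C\gamma)^a$. Then, with probability at least $1-e^{-n}$, at most $q/a+\xi n$ events occur for every $v$.

In particular, let $G$ be standard Gaussian of size $m\times n$, with $n\le m\le Cn$. There is $c=c(C,\xi)>0$ such that, with probability at least $1-3e^{-cn}$, for every unit vector $h$ at most $(1+2\xi)n$ entries of $Gh$ have modulus below $c$.
\end{lemma}

The next lemma gives list sizes that do not depend on the dimension.

\begin{lemma}\label{lem:lists}
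Let $W_1,\dots,W_P$ be independent standard Gaussian $B\times q$ matrices. Let $\cN$ be a finite subset of the ball of radius $R$ in $\F^{q\times r}$, and let $\cP$ be a finite partition of the unit sphere of $\F^r$. For $\Omega\in\cP$, let $\cY_\Omega$ be a finite family of Borel subsets of $\F^{B\times r}$. Suppose that, for a standard Gaussian column $\chi\in\F^B$,
\[
\mathbb P(\mu+s\chi u\in Y)\le\pi_0\qquad\text{for all }\Omega\in\cP,\ Y\in\cY_\Omega,\ u\in\Omega,\ \mu\in\F^{B\times r},\ s\ge\nu/\sqrt r .
\]
Suppose also that $|\cN|2^P\pi_0^{n_0}\le e^{-b}$ and $\prod_\Omega|\cY_\Omega|^P\le e^{(J_0-1)b}$ for an integer $J_0$. Then, with probability at least $1-e^{-b}$, the following holds for all choices of $Y_{i,\Omega}\in\cY_\Omega$. Every $3\nu$-separated subset of
\begin{equation}\label{eq:admissible}
\Big\{V\in\cN:\ \min_{\Omega\in\cP}\#\{i:W_iV\in Y_{i,\Omega}\}\ge n_0\Big\}
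\end{equation}
has at most $(1+2R/\nu)^{dr^2J_0}$ elements.
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $\xi\in(0,1)$ and suppose that $\lambda\le\xi^4/8$ in \eqref{eq:ram}. Given a real matrix $\mathsf T$ with $|\mathsf T_{\ell g}|\le\Gamma_{\ell g}$ for all $\ell,g$, one can compute a subspace $U\subset\R^M$ of dimension at most $2\lceil8/\xi^4\rceil$ such that $\|(I-\Pi_U)\mathsf T\|_\op\le\xi$, where $\Pi_U$ is the orthogonal projection. For fixed $\xi$ and $\Delta$ this takes $O(M^2\log M)$ operations.
\end{lemma}

\begin{lemma}\label{lem:level}
(a) Let $f:\F^r\to\R$ be $C^2$, let $u$ be a unit vector, and let $Y$ be a Borel subset of a ball of radius $R$. Suppose that $|f|\le s$ and $|\partial_uf|\ge c$ on $Y$, and that $|\partial_u^2f|\le K$ within distance $1$ of $Y$. Then $\mathrm{vol}\{z\in\F:\zeta+zu\in Y\}\le C(R,c,K)\,s$ for every $\zeta$.

(b) The $s$-neighborhood of any circle $\{\zeta\in\F:|\zeta-\zeta_0|=\varrho\}$ has volume at most $4\pi Rs$ inside any disc of radius $R\ge1$. Its standard Gaussian measure is at most $Cs$, with $C$ absolute.
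\end{lemma}

\subsection{Coarse List Recovery}

\begin{definition}
Fix $R_0,\Theta,\sigma>0$ and a finite partition $\cP$ of the unit sphere of $\F^r$. A set $Y\subset\F^r$ is \emph{thin} for a cell $\Omega\in\cP$ if it lies in the ball of radius $R_0$ and
\[
\mathrm{vol}\{z\in\F:\ \|\zeta+zu-Y\|\le s\}\le\Theta s\qquad\text{for all }\zeta\in\F^r,\ u\in\Omega,\ s\in[\sigma,1].
\]
\end{definition}

We assume that distances to the sets below can be computed in $O(1)$ operations.

\begin{proposition}\label{prop:coarse}
There is $K_0=K_0(r,\eps,\Lambda)$ with the following property. Fix $R_0,\Theta,\cP$, any sufficiently small $\sigma>0$, and any $P_0$. For $(p+\eps)n\le m\le\Lambda n$, the design can be chosen so that $P\ge P_0$ and $\|\bar S\|_\op\le K_0$, and so that the following hold with probability at least $1-e^{-cn}$.

First, $\|A\|_\op\le K_0\sqrt n$. Second, given any sets $Y_{i,\Omega}$ thin for $\Omega$, a deterministic algorithm finds in $O(n^2\log n)$ operations a nonempty list of $O(1)$ points in the unit ball of $\F^{n\times r}$. This list comes within $1/2$ of every $H$ in that ball that satisfies
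\begin{equation}\label{eq:agree}
\sum_{g}\ \min_{\Omega\in\cP}\ \#\{i\text{ in group }g:\ \|a_i^*H-Y_{i,\Omega}\|\le\sigma\}\ \ge\ (p+\eps/2)n .
\end{equation}
Constants other than $K_0$ may depend on all the fixed quantities.
\end{proposition}

The subroutine $\Halve(Z,\rho)$ builds thin sets from $y$, $Z$ and $\rho$, runs this algorithm, and returns $Z+\rho H$ for every $H$ in the list.

\subsection{Quantile Condition}

Let $\|X\|\le\Lambda$ and $\|Z\|\le4\Lambda$, and put $e_i(Z)=|\varphi(a_i^*Z)-\varphi(a_i^*X)|$. A point $XQ$, $Q\in\cG$, nearest to $Z$ has norm at most $9\Lambda$. Suppose that $\|A\|_\op\le K_0\sqrt n$. Apply \eqref{eq:markov} to $Z$, $XQ$ and $Z-XQ$, and use the mean value theorem. For every $\xi>0$ this gives a constant $K(\xi)$ such that
\begin{equation}\label{eq:upper}
\#\{i:\ e_i(Z)>K(\xi)\,\dist(Z,X)\}\le\xi n .
\end{equation}
We need a matching lower bound. It plays the role that concentration of the median plays in \cite{ZCL}, but for the lowest quantile at which such a bound can hold.

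\begin{definition}
The \emph{Quantile Condition} $\mathsf{QC}(\beta)$ holds at $X$ with constant $c_Q>0$ if
\[
\#\{i:\ e_i(Z)<c_Q\,\dist(Z,X)\}\le(\beta+\eps/4)n\qquad\text{whenever }\|Z\|\le4\Lambda .
\]
The subroutine $\Halve$ is \emph{correct} for $X$ with constant $c_H\in(0,1]$ if it returns some $Z'$ with $\dist(Z',X)\le\rho/2$ whenever $\|Z\|\le4\Lambda$, $\dist(Z,X)\le\rho\le\Lambda$ and $\|w\|_\infty\le c_H\rho$.
\end{definition}

\begin{proposition}\label{prop:loop}
Put $\xi=\eps^2/(64\Lambda)$ and $\alpha=K(\xi)+1$, and choose $J\ge1$ with $(\alpha+1)2^{-J}\le c_Q/2$. Then Algorithm~\ref{alg:main} always has $O(1)$ nodes, and all its points have norm at most $4\Lambda$. Suppose that \eqref{eq:upper} and $\mathsf{QC}(\beta)$ hold at $X$, where $\|X\|\le\Lambda$, and that $\Halve$ is correct for $X$. If $m-k\ge(\beta+\eps)n$, some point of the list satisfies \eqref{eq:err}. If $m-2k\ge(\beta+\eps)n$, so does the single output.
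\end{proposition}

\begin{proof}
A split shrinks $I$ by more than $\eps n/8$, so each line of descent has at most $8\Lambda/\eps$ splits. Hence there are at most $L_0^{8J\Lambda/\eps}$ nodes at any time. Iteration $t$ moves a point by at most $2\rho_t$. So the descendants of a point present at time $t$ stay within $4\rho_t$ of it, which also gives the norm bound.

Let $\omega=\|w\|_\infty$, and call $i$ \emph{clean} if $\eta_i=0$. Let $t_*$ be the first $t$ with $t=T$ or $\omega>c_H2^{-J}\rho_t$. We claim that at each time $t\le t_*$ some node $(Z,I)$ has $\dist(Z,X)\le\rho_t$ and has lost at most $\xi n$ clean indices per split, hence at most $\eps n/8$ in all. This holds at $t=0$. Assume it at some $t<t_*$.

If the node splits, correctness of $\Halve$ gives a candidate with $\dist(Z',X)\le2^{-J}\rho_t$. By \eqref{eq:upper} and the choice of $\alpha$, it loses at most $\xi n$ clean indices. If instead a candidate $Z'$ is kept, then $I(Z')$ contains at least $(\beta+3\eps/4)n$ clean indices. On these, $e_i(Z')\le(\alpha+1)2^{-J}\rho_t\le c_Q\rho_t/2$, so $\mathsf{QC}(\beta)$ gives $\dist(Z',X)\le\rho_t/2$. The set $I$ is unchanged in this case. This proves the claim.

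Every node has a descendant. So the final list contains some $Z_*$ with $\dist(Z_*,X)\le5\rho_{t_*}\le C(2^{-T}+\omega)$.

Now let $m-2k\ge(\beta+\eps)n$, and put $u=K(\xi)\dist(Z_*,X)+\omega$. By \eqref{eq:upper}, $Z_*$ has at least
\[
m-k-\xi n\ge(m+\beta n)/2+3\eps n/8
\]
residuals of size at most $u$. So the single output $\hat Z$ also has at least $(m+\beta n)/2+3\eps n/8$ such residuals. At least $(\beta+7\eps/8)n$ of them are clean, and $\mathsf{QC}(\beta)$ gives $c_Q\dist(\hat Z,X)\le u+\omega$.
\end{proof}

\section{Proofs for Coarse List Recovery}\label{sec:coarse}

This section proves Proposition~\ref{prop:coarse}. We decode the groups, then the blocks, then choose consistently from the block lists, and finally invert $G$.

\subsection{Parameters and Basic Bounds}

Set $D=\lceil48\Lambda/\eps\rceil$ and $\kappa=\lceil pDn/m\rceil+2$. Since $m\ge(p+\eps)n$, we have $\kappa<D$, and $(1+1/D)n\le N\le m$ for large $n$. All constants are chosen to work for each of the finitely many values of $\kappa$. We write $c_D,C_D$ for constants that depend only on $r,\eps,\Lambda$. The other parameters are fixed in the order
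\[
\nu,\gamma\ \longrightarrow\ \theta\ \longrightarrow\ (\delta_t,\sigma_t)_t,\ L_2\ \longrightarrow\ L_1\ \longrightarrow\ \sigma,\tau\ \longrightarrow\ \Delta\ \longrightarrow\ B .
\]
Here $L_1$ and $L_2$ are list sizes, and it is essential that they do not depend on $\Delta$ or $B$. Taking $B$ large gives $P\ge P_0$.

Draw $E$, and then each $F_g$, as a standard Gaussian matrix, and retain a draw that has all the properties required in this section. For each matrix there are boundedly many properties, and each has probability tending to one as $B\to\infty$. We require $\|E\|_\op\le3\sqrt{Db}$ and $\|F_g\|_\op\le3\sqrt P$, and that every row of $E$ has squared norm in $[\kappa b/2,2\kappa b]$. By Lemma~\ref{lem:count} with $\xi=1/(4D)$, we may also require that
\begin{equation}\label{eq:erasure}
\text{any $(\kappa+1)b$ rows of $E$ have smallest singular value at least $c_D\sqrt b$.}
\end{equation}
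By the same lemma, with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:kashin}
\|G\|_\op\le3\sqrt N,\qquad \|G'\|_\op\le3\sqrt m,\qquad \|Gh\|_1\ge c_DN\|h\|\quad\text{for all }h .
\end{equation}
We work on this event.

The rows of $S$ in group $g$ form a matrix $F_g\Phi_g$, where each row of $\Phi_g$ is a row of $E$ multiplied by $\delta_j/(b\sqrt\kappa)$ and padded with zeros. The stack of all $\Phi_g$ has operator norm at most $3\sqrt{D/b}$, and $1/2\le\|\Phi_g\|^2\le2D$. Hence $\|S\|_\op\le9D\sqrt p$. By Gaussian concentration, we may require every row of $F_g\Phi_g$ to have norm in $[1/2,2\sqrt D]$. Then $1/2\le s_i\le3\sqrt D$ within groups. The two norm bounds of the proposition follow with $K_0=6(9D\sqrt p+1)\sqrt{2\Lambda}$.

Fix $H$ with $\|H\|\le1$ satisfying \eqref{eq:agree}, and apply \eqref{eq:enc} to it column by column. The operator norm bounds give
\begin{equation}\label{eq:energy}
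\sum_\ell\|v_\ell\|^2\le9M,\qquad\sum_{e,j}\|u_{e,j}\|^2\le81D\Delta M,\qquad\sum_{g,j}\|q_{g,j}\|^2\le81DM .
\end{equation}
Set $\tau=\sigma\sqrt{\eps/\Lambda}/6$. By \eqref{eq:markov}, $\tau\|G_i'H\|\le\sigma$ for all but $\eps n/4$ indices. Put $Y'_{i,\Omega}=s_iY_{i,\Omega}$ and
\[
n_g=\min_\Omega\#\{i\text{ in group }g:\ \|S_iGH-Y'_{i,\Omega}\|\le4\sqrt D\sigma\}.
\]
Then $\sum_gn_g\ge(p+\eps/4)n$. Define the \emph{depth} of group $g$ as $t_g=\max\{0,\lfloor n_g/(pb)\rfloor-1\}\le D-1$, except that $t_g=0$ if $\sum_j\|q_{g,j}\|^2>81D^2$. By \eqref{eq:energy}, the exception concerns at most $M/D$ groups. Since $pbM\le m/D$,
\begin{equation}\label{eq:depth}
\frac1M\sum_gt_g\ \ge\ \frac{(p+\eps/4)Dn}{m}-3\ \ge\ \frac{pDn}m+9\ \ge\ \kappa+6 .
\end{equation}

\subsection{Lists for the Groups}

The decoder does not know $t_g$, so it tries every $t\in[D-1]$. Given $\delta_t$, put $\nu_t=\theta\sqrt\gamma\,\delta_t/4$. We choose $\sigma_t\le\nu_t$ below and then set $\delta_{t+1}=\sigma_t/(9D)$. We require $4\sqrt D\sigma\le\sigma_t$ for all $t$.

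Let $\cN_t$ be a $\sigma_t$-net of the ball of radius $9D$ in $\F^{tb\times r}$, with $|\cN_t|\le(27D/\sigma_t)^{ptb}$. Let $F_g^t$ consist of the first $tb$ columns of $F_g$. Call $V\in\cN_t$ \emph{admissible} at $g$ if, for every $\Omega$, at least $(pt+1/2)b$ rows of $F_g^tV$ are within $10\sqrt{pD}\,\sigma_t$ of the corresponding sets $Y'_{i,\Omega}$. The decoder computes a maximal $3\nu_t$-separated set of admissible points.

\emph{These lists are short.} Enlarge each neighborhood just described to the union of the cubes that meet it, in a fixed grid of cubes of diameter $\sigma_t$. The number of possible unions does not depend on $b$. For small $\sigma_t$, thinness shows that each union meets every $\F$-line with direction in $\Omega$ in volume at most $C_D\Theta\sigma_t$. Apply Lemma~\ref{lem:lists} to the rows of $F_g^t$, with
\[
\pi_0=C_D\Theta\sigma_t(\sqrt r/\nu_t)^d,\qquad n_0=(pt+1/2)b .
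\]
Then $|\cN_t|2^P\pi_0^{n_0}\le(C'\sigma_t^{1/2})^b$, where $C'$ depends on neither $\sigma_t$ nor $b$. Choose $\sigma_t$ so that this is at most $e^{-b}$. Since $P=pDb$, the integer $J_0$ can be taken independent of $b$. We require $F_g$ to satisfy the conclusion of the lemma, which bounds the list size independently of $b$.

\emph{One list element is accurate.} Let $t=t_g\ge1$, and let $V\in\cN_t$ be nearest to $(\delta_1q_{g,1};\dots;\delta_tq_{g,t})$. The omitted levels have total norm at most $9D\delta_{t+1}=\sigma_t$. So $F_g^tV$ differs from \eqref{eq:super} by at most $6\sqrt P\sigma_t$ in norm, and by at most $9\sqrt{pD}\,\sigma_t$ in all but $b/2$ rows. Since $n_g\ge(pt+1)b$, the point $V$ is admissible. Some list element is within $3\nu_t$ of $V$, hence within $4\nu_t$ of the true top levels. Dividing level $j$ by $\delta_j\ge\delta_t$ gives estimates $\hat u_{e,j}$ with
\begin{equation}\label{eq:pieces}
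\sum_{e\ni g,\ j\le t_g}\|\hat u_{e,j}-u_{e,j}\|^2\le\gamma\theta^2\Delta .
\end{equation}

From now on we treat one column $h$ of $H$, and $v_\ell,u_{e,j}$ refer to that column. Put $R=9\sqrt{D/\gamma}$. Round every estimated piece to the nearest point of a fixed $\theta$-net $\mathcal Q$ of the ball of radius $R$ in $\F^B$, where $|\mathcal Q|\le(3R/\theta)^{dB}$. Each list element becomes a \emph{label} of its group: a depth $t$, and a \emph{symbol} in $\mathcal Q$ for each piece of level at most $t$. We add the empty label of depth $0$. Allowing repetitions, every group has exactly $L_2$ labels, where $L_2$ is independent of $\Delta$ and $B$.

Call the label of depth $t_g$ found above the \emph{true label}. A piece is \emph{available} if the true label gives it a symbol, and \emph{spoiled} if that symbol is farther than $3\theta$ from it. A spoiled piece has $\|\hat u_{e,j}-u_{e,j}\|>\theta$ or $\|u_{e,j}\|>R$. By \eqref{eq:pieces} and \eqref{eq:energy}, at most $2\gamma\Delta M$ pieces are spoiled.

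\subsection{Lists for the Blocks}

Call a block \emph{good} if $\|v_\ell\|\le R$, at most $\Delta$ of its pieces are spoiled, and at least $(\kappa+5)\Delta$ are available. The first two conditions fail for at most $\gamma M$ and $2\gamma M$ blocks. Block $\ell$ has $\Delta\sum_g\Gamma_{\ell g}t_g$ available pieces. By \eqref{eq:ram} and \eqref{eq:depth}, the third condition fails for at most $\lambda^2D^2M$ blocks. For large $\Delta$, all but $4\gamma M$ blocks are therefore good.

The pieces of a vector $v\in\F^{\kappa b}$ are the vectors $E_{e,j}v/\sqrt B$. The bound on $\|E\|_\op$ shows that
\begin{equation}\label{eq:move}
\text{moving $v$ by $s$ moves all but $\Delta$ of its pieces by at most $3\sqrt Ds$.}
\end{equation}
Let $\cN$ be a net of mesh $\theta/(3\sqrt D)$ of the ball of radius $R$ in $\F^{\kappa b}$. Call $v\in\cN$ \emph{admissible} at $\ell$ if at least $(\kappa+1)\Delta$ of its pieces are within $4\theta$ of a symbol that some label gives to that piece. The decoder computes a maximal $3\nu$-separated set of admissible points.

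To bound its size, apply Lemma~\ref{lem:lists} with $r=1$ and one cell to the $\Delta D$ matrices $E_{e,j}$. Up to the factor $\sqrt B$, the sets are unions of at most $L_2$ balls of radius $4\theta$ centered in $\mathcal Q$. Bound Gaussian probability by maximal density times volume. When $2^B\ge L_2$, this gives
\[
\pi_0=L_2(4\sqrt e\,\theta/\nu)^{dB}\le(14\theta/\nu)^{dB}.
\]
Therefore
\[
|\cN|\,2^{\Delta D}\pi_0^{(\kappa+1)\Delta}\le\Big[(9R\sqrt D/\theta)^{d\kappa}\,2^D\,(14\theta/\nu)^{d(\kappa+1)}\Big]^b\le e^{-b}
\]
if $\theta\le\nu$ is small enough in terms of $D,\gamma,\nu$. This choice of $\theta$ does not involve $L_2$. The number of possible inputs is at most $(|\mathcal Q|+1)^{L_2\Delta D}\le e^{C'b}$, with $C'$ independent of $\Delta$ and $B$. So we may require of $E$ that all block lists have size at most $L_1$, independent of $\Delta$ and $B$. Pad each list with zero vectors to $v_\ell^1,\dots,v_\ell^{L_1}$.

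At a good block, the net point nearest to $v_\ell$ is admissible by \eqref{eq:move}. Hence some $v_\ell^a$ is within $4\nu$ of $v_\ell$.

\subsection{Choosing from the Block Lists}

Say that a symbol \emph{conflicts} with $v_\ell^a$ if it is farther than $15\sqrt D\nu$ from the corresponding piece of $v_\ell^a$. Let $f_a(\ell)$ be the number of conflicting symbols of the true labels, divided by $\Delta$. At a good block this score has two properties.
\begin{enumerate}
\item[(i)] Some $a$ has $f_a(\ell)\le2$. Indeed, take $v_\ell^a$ within $4\nu$ of $v_\ell$. By \eqref{eq:move}, conflicts occur only at the spoiled pieces and at $\Delta$ others.
\item[(ii)] If $f_a(\ell)\le3$, then $\|v_\ell^a-v_\ell\|\le C_D\nu$. Indeed, at least $(\kappa+1)\Delta$ available pieces are neither spoiled nor in conflict. On these, the pieces of $v_\ell^a-v_\ell$ have norm at most $18\sqrt D\nu$, and \eqref{eq:erasure} applies.
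\end{enumerate}

The decoder does not know the true labels, but it can guess the vectors $f_a\in\R^M$. For $a\in[L_1]$ and $a'\in[L_2]$, let $\mathsf T^{a,a'}_{\ell g}$ be $1/\Delta$ times the number of symbols of the $a'$-th label of $g$ that lie on edges to $\ell$ and conflict with $v_\ell^a$. These matrices are known, and $0\le\mathsf T^{a,a'}\le D\Gamma$ entrywise. If $\mathbf 1_{a'}$ indicates the groups whose true label is the $a'$-th one, then
\[
f_a=\sum_{a'}\mathsf T^{a,a'}\mathbf 1_{a'} .
\]
Choose $\xi$ with $16L_1L_2^2D^2\xi^2\le\gamma$, and take $\Delta$ so large that $\lambda\le\xi^4/8$. Apply Lemma~\ref{lem:exp} to every $\mathsf T^{a,a'}/D$, and let $U$ be the sum of the resulting subspaces. Then $\dim U=O(1)$. Each $f_a$ has norm at most $D\sqrt M$ and lies within $DL_2\xi\sqrt M$ of $U$.

The decoder enumerates all tuples $(\hat f_a)_{a\le L_1}$ from a net of mesh $DL_2\xi\sqrt M$ of the ball of radius $D\sqrt M$ in $U$. There are $O(1)$ tuples. For each, it sets $\hat v_\ell=v_\ell^a$, where $a$ minimizes $\hat f_a(\ell)$. One tuple has $\|\hat f_a-f_a\|\le2DL_2\xi\sqrt M$ for all $a$. For this tuple, all but $\gamma M$ blocks satisfy $\max_a|\hat f_a(\ell)-f_a(\ell)|\le1/2$. By (i) and (ii),
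\begin{equation}\label{eq:blocks}
\|\hat v_\ell-v_\ell\|\le C_D\nu\qquad\text{for all but $5\gamma M$ blocks.}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:coarse}}

On the exceptional blocks of \eqref{eq:blocks}, use $\|\hat v_\ell\|\le R$, \eqref{eq:energy} and the Cauchy--Schwarz inequality. This gives
\[
\frac1N\big\|\sqrt{\kappa b}\,\hat v-Gh\big\|_1\le\frac1M\sum_\ell\|\hat v_\ell-v_\ell\|\le C_D\nu+5\gamma R+3\sqrt{5\gamma}\le C_D'(\nu+\sqrt\gamma).
\]
For each tuple, the decoder minimizes $\|\sqrt{\kappa b}\,\hat v-G\hat h\|_1$ over $\|\hat h\|\le1$, to additive accuracy $\nu N$. The objective is convex and $3N$-Lipschitz, so $O(\nu^{-2})$ projected subgradient steps suffice. For the tuple above, \eqref{eq:kashin} gives $\|\hat h-h\|\le C_D''(\nu+\sqrt\gamma)$. We fix $\nu$ and $\gamma$ at the outset so that this is at most $1/(2\sqrt r)$.

Finally, combine the lists for the $r$ columns in all possible ways and project onto the unit ball. One resulting matrix is within $1/2$ of $H$. The local searches cost $O(n)$ operations in total, Lemma~\ref{lem:exp} costs $O(n^2\log n)$, and the last step costs $O(n^2)$. \qed

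\section{Proofs for General Sensors}\label{sec:general}

Fix $X\in\cX$, and put $\zeta_i=a_i^*X$ and $\xi=\eps/24$. By Proposition~\ref{prop:loop}, Theorem~\ref{thm:general} follows once we construct a correct $\Halve$ and prove $\mathsf{QC}(p)$. All the events used depend only on the design and $X$, and each fails with probability at most $e^{-cn}$.

Let $R_0=9\Lambda K_0/\sqrt\xi$. By \eqref{eq:markov}, if $\|V\|\le9\Lambda$ then all but $\xi n$ rows of $AV$ have norm at most $R_0$. Let $K_1\ge1$ bound the first two derivatives of $\varphi$ on the ball of radius $R_0+2\Lambda+1$.

\subsection{Transversality}

\begin{lemma}\label{lem:nonzero}
Let $\mathcal F$ be a family of real analytic functions on $\F^r$, none identically zero, that is compact for uniform convergence on bounded sets. There are $c_{\mathcal F}>0$ and $P_0$, depending only on $\mathcal F,r,\eps,\Lambda$, with the following property. For any fixed disjoint sets $I_1,I_2,\ldots\subset[m]$ of size at least $P_0$, with probability at least $1-e^{-cn}$,
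\[
\sum_j\ \sup_{f\in\mathcal F}\ \#\{i\in I_j:\ \|\zeta_i\|\le R_0,\ |f(\zeta_i)|<c_{\mathcal F}\}\le\xi n .
\]
\end{lemma}

\begin{proof}
Each $\zeta_i$ has a density bounded in terms of $\Lambda$ and $r$, and each $f$ vanishes only on a null set. By compactness there is $c_{\mathcal F}>0$ such that
\[
\mathbb P\big(\|\zeta_i\|\le R_0+1,\ |f(\zeta_i)|\le3c_{\mathcal F}\big)\le\xi/(4\Lambda)\qquad\text{for all }f\in\mathcal F .
\]
Take a finite $c_{\mathcal F}$-net $\mathcal F_0$ of $\mathcal F$ in the uniform norm on the ball of radius $R_0$. For $f\in\mathcal F_0$, choose a Lipschitz function $\psi_f$ between the indicators of $\{\|\zeta\|\le R_0,|f|\le2c_{\mathcal F}\}$ and $\{\|\zeta\|\le R_0+1,|f|\le3c_{\mathcal F}\}$. The sum in the lemma is at most
\[
\Sigma=\sum_j\max_{f\in\mathcal F_0}\sum_{i\in I_j}\psi_f(\zeta_i).
\]
The matrix $AX$ has the law of $\bar S\,\Xi\,(X^*X)^{1/2}$ with $\Xi$ standard Gaussian, and $\|\bar S\|_\op\le K_0$. So each inner sum is a $C\sqrt{|I_j|}$-Lipschitz function of $\Xi$ and has variance at most $C^2|I_j|$, where $C$ depends only on $\mathcal F,r,\eps,\Lambda$. For large $P_0$, the $j$-th maximum therefore has mean at most
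\[
\xi|I_j|/(4\Lambda)+C\sqrt{|\mathcal F_0||I_j|}\le\xi|I_j|/(2\Lambda).
\]
Thus $\mathbb E\Sigma\le\xi n/2$. Since $\Sigma$ is $C\sqrt m$-Lipschitz in $\Xi$, Gaussian concentration finishes the proof.
\end{proof}

By nondegeneracy the lemma applies to $\{\partial_u\varphi:\|u\|=1\}$. Call the resulting constants $c_1\le1$ and $P_0$. We use the conclusion both for the groups and for the single set $[m]$.

\subsection{Construction and Correctness of $\Halve$}

Put $c_2=c_1/(9\Lambda^2)$. Let $\cP$ have cells of diameter at most $c_2/(8K_1)$, and pick $u_\Omega\in\Omega$ in each. Given $Z$ and $\rho\le\Lambda$, put
\[
f_i(\zeta)=\big(\varphi(a_i^*Z+\rho\zeta)-y_i\big)/\rho .
\]
Let $Y_{i,\Omega}$ consist of the points $\zeta$ of a fixed finite $\sigma$-net of the ball of radius $R_0$ such that
\[
\|a_i^*Z+\rho\zeta\|\le R_0+1,\qquad|f_i(\zeta)|\le(K_1+1)\sigma,\qquad|\partial_{u_\Omega}f_i(\zeta)|\ge c_2/2 .
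\]
Let $s_0=c_2/(8\Lambda K_1)$ and $\sigma\le s\le s_0$. On the $s$-neighborhood of $Y_{i,\Omega}$ we have $|f_i|\le(2K_1+1)s$, and $|\partial_uf_i|\ge c_2/4$ for all $u\in\Omega$. Within distance $1$ of that neighborhood, the second derivatives of $f_i$ are at most $\Lambda K_1$. So Lemma~\ref{lem:level}(a) gives the volume bound required for thinness. For $s_0\le s\le1$ the bound holds because the set is bounded. The resulting $\Theta$ does not depend on $\sigma$. We may therefore fix $\sigma\le s_0$ and the design by Proposition~\ref{prop:coarse}.

Suppose that $m-k\ge(p+\eps)n$, $\|Z\|\le4\Lambda$, $\dist(Z,X)\le\rho$ and $\|w\|_\infty\le\sigma\rho$. Let $Q\in\cG$ attain the distance, and put $H=(XQ-Z)/\rho$. Then $\|H\|\le1$ and $\|Q\|_\op\le9\Lambda^2$. Differentiating $\varphi(\zeta Q)=\varphi(\zeta)$ gives
\[
\partial_u\varphi(\zeta_iQ)=\partial_{uQ^{-1}}\varphi(\zeta_i),\qquad\text{where }\|uQ^{-1}\|\ge1/(9\Lambda^2)\text{ if }\|u\|=1 .
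\]
Consider a clean index $i$ for which $\zeta_i$, $\zeta_iQ$ and $a_i^*H$ have norm at most $R_0$, and $|\partial_{u_\Omega}\varphi(\zeta_iQ)|\ge c_2$. The net point nearest to $a_i^*H$ then belongs to $Y_{i,\Omega}$. The norm conditions exclude at most $3\xi n$ indices. By Lemma~\ref{lem:nonzero}, the derivative condition excludes at most $\xi n$ more, even if each group uses its worst cell. So the left side of \eqref{eq:agree} is at least
\[
(p+\eps)n-4\xi n-P\ge(p+\eps/2)n .
\]
Hence $\Halve$ is correct with $c_H=\sigma$.

\subsection{Proof of the Quantile Condition}

Since $6\xi=\eps/4$, we must bound the number of small $e_i(Z)$ by $(p+6\xi)n$. The closed group $\cG$ is a Lie group. Its Lie algebra $\mathfrak g$ consists of the $\Psi\in\F^{r\times r}$ with $\partial_{\zeta\Psi}\varphi(\zeta)\equiv0$, because this identity says that $\varphi(\zeta e^{t\Psi})$ is constant in $t$. Let $\mathfrak g^\perp$ be its real orthogonal complement.

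\medskip
\noindent\textbf{Step 1: the linearized problem.} We claim that there is $c>0$ such that
\begin{equation}\label{eq:lin}
\#\{i:\ |\partial_{a_i^*U}\varphi(\zeta_i)|<c\|U\|\}\le(p+4\xi)n
\end{equation}
for all $U=X\Psi+V$ with $\Psi\in\mathfrak g^\perp$ and $X^*V=0$. We may assume that $\|U\|=1$.

Suppose first that $\|V\|\le c_3$, for a small constant $c_3\le1/2$. Then $\|\Psi\|\ge1/(2\Lambda)$. Apply Lemma~\ref{lem:nonzero}, with the single set $[m]$, to the functions $\zeta\mapsto\partial_{\zeta\Psi}\varphi(\zeta)$ for unit $\Psi\in\mathfrak g^\perp$. For all but $2\xi n$ indices, $\|\zeta_i\|\le R_0$ and $|\partial_{\zeta_i\Psi}\varphi(\zeta_i)|\ge c$. By \eqref{eq:markov}, the contribution of $V$ is at most $Cc_3$ on all but $\xi n$ of these. For small $c_3$ this proves \eqref{eq:lin}.

Suppose next that $\|V\|\ge c_3$. Take a $\gamma$-net of the set of such $U$, of size at most $(C/\gamma)^{pn}$. Condition on $G$ and $G'X$, which fixes all the $\zeta_i$. For a net point $U_0=X\Psi_0+V_0$, let the unit row $u$ be a top right singular direction of $V_0$. The rows $G_i'V_0$ are independent of each other and of the conditioning. If $|\partial_u\varphi(\zeta_i)|\ge c_1$, then $\partial_{a_i^*U_0}\varphi(\zeta_i)$ is a real Gaussian with standard deviation at least $\tau_ic_1c_3/\sqrt p$. So, for any constant $C_1$, the events
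\[
\big\{|\partial_u\varphi(\zeta_i)|\ge c_1,\ \ |\partial_{a_i^*U_0}\varphi(\zeta_i)|\le C_1\gamma\big\}
\]
are conditionally independent and have probability $O(\gamma)$. By Lemma~\ref{lem:count}, for small $\gamma$ at most $(p+\xi)n$ of them occur for each net point. At most $2\xi n$ indices have $\|\zeta_i\|>R_0$ or $|\partial_u\varphi(\zeta_i)|<c_1$. On all but $\xi n$ of the others, moving from $U$ to its net point changes the derivative by at most $K_0K_1\gamma/\sqrt\xi$. Taking $C_1=1+K_0K_1/\sqrt\xi$ gives \eqref{eq:lin} with $c=\gamma$.

\medskip
\noindent\textbf{Step 2: points near the signal.} Let $Z$ be close to $X$, and write $Z=XQ'+V'$ with $X^*V'=0$. By the inverse function theorem, $Q'=(I+\Psi)Q$, with $\Psi\in\mathfrak g^\perp$ small and $Q\in\cG$ close to $I$. Then $ZQ^{-1}=X+U$, where $U$ is small and has the form of Step~1, and $\dist(Z,X)\le2\|U\|$. By Taylor's theorem and \eqref{eq:markov}, for all but $2\xi n$ indices,
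\[
\varphi(a_i^*Z)-\varphi(\zeta_i)=\varphi(\zeta_i+a_i^*U)-\varphi(\zeta_i)=\partial_{a_i^*U}\varphi(\zeta_i)+O(\|U\|^2).
\]
With \eqref{eq:lin}, this proves the required bound when $\|Z-X\|$ is below a constant. The matrices $Q\in\cG$ with $\|XQ\|\le9\Lambda$ are bounded and have bounded inverses. Applying the bound to $ZQ^{-1}$ therefore extends it to all $Z$ with $\|Z\|\le4\Lambda$ and $\dist(Z,X)\le c_4$, for a constant $c_4>0$.

\medskip
\noindent\textbf{Step 3: points far from the signal.} Let $\|Z\|\le4\Lambda$ and $\dist(Z,X)\ge c_4$. Since $\dist(Z,X)\le5\Lambda$, it suffices to bound the number of $i$ with $e_i(Z)$ below a small constant. Write $Z=XQ'+V$ with $X^*V=0$.

Suppose first that $\|V\|\le c_5$, for a small constant $c_5\le c_4/2$. Then $Q'$ lies in the compact set of matrices that have norm at most $4\Lambda^2$ and distance at least $c_4/(2\Lambda)$ from $\cG$. Lemma~\ref{lem:nonzero} applies to the corresponding functions $\varphi(\zeta Q')-\varphi(\zeta)$. So $e_i(XQ')\ge c$ for all but $2\xi n$ indices, with $c$ independent of $c_5$. Adding $V$ changes $e_i$ by at most $Cc_5$ outside $3\xi n$ indices. For small $c_5$ this gives the bound.

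Suppose finally that $\|V\|\ge c_5$. Take a $\gamma$-net of the set of such $Z$, of size at most $(C/\gamma)^{pn}$, and consider a net point $Z_0$. Let $\Pi_0$ project onto an $r$-dimensional subspace containing the columns of $Z_0$, and let $\Pi_X$ project onto the column space of $X$. The two subspaces have equal dimension, so
\[
\|(I-\Pi_0)\Pi_X\|_\op=\|(I-\Pi_X)\Pi_0\|_\op\ge c_5/(4\Lambda\sqrt r).
\]
Hence there is a unit vector $v$ with $v^*Z_0=0$ and $\|v^*X\|\ge c$. Put $u=v^*X/\|v^*X\|$. Given $G$, the events
\[
\big\{\|\zeta_i\|\le R_0,\ \ |\partial_u\varphi(\zeta_i)|\ge c_1,\ \ e_i(Z_0)\le C_1\gamma\big\}
\]
are independent. Condition further on $G'(I-vv^*)$. Then $a_i^*Z_0$ is fixed, while $\zeta_i$ is Gaussian on an $\F$-line of direction $u$, with scale at least $c\tau_i$. By Lemma~\ref{lem:level}(a), each event has probability $O(\gamma)$. By Lemma~\ref{lem:count}, at most $(p+\xi)n$ of them occur for each net point. The first two conditions fail for at most $2\xi n$ indices. Moving from $Z$ to its net point changes $e_i$ by at most $(C_1-1)\gamma$ outside $3\xi n$ indices. So at most $(p+6\xi)n$ indices have $e_i(Z)<\gamma$.

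This proves $\mathsf{QC}(p)$, and with it Theorem~\ref{thm:general}. \qed

\section{Proofs for Phase Retrieval}\label{sec:pr}

We now prove Theorem~\ref{thm:pr}. Lemma~\ref{lem:nonzero} is not available for a signal that depends on $A$. We use instead that the level sets are circles, which are thin whatever their radius. Let $R_0=1+K_0\sqrt{8/\eps}$ and $\Theta=4\pi(R_0+1)$, let $\cP$ have one cell, and fix $\sigma\le1$ and the design by Proposition~\ref{prop:coarse}.

\subsection{A Uniform Quantile Condition}

We claim that there is $c_0\in(0,1)$ such that, with probability at least $1-e^{-cn}$, for all $x$ and $z$,
\begin{align}
\#\{i:\ |a_i^*x|<c_0\|x\|\}&\le(d+\eps/8)n,\label{eq:small}\\
\#\{i:\ \big||a_i^*z|^2-|a_i^*x|^2\big|<c_0\|x\|\,\dist(z,x)\}&\le(2d+\eps/8)n.\label{eq:qcpr}
\end{align}
Consider pairs $u\perp v$ in $\F^n$ with $\|v\|\le\|u\|=1$. Given $G$ and $G'v$, the variable $a_i^*u$ is Gaussian with scale $\tau_i$, and $a_i^*v$ is fixed. By Lemma~\ref{lem:level}(b),
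\[
\mathbb P\Big(\big||a_i^*u|-|a_i^*v|\big|\le s\ \Big|\ G\Big)\le Cs .
\]
These events are independent given $G$, and the pairs have a $\gamma$-net of size $(C/\gamma)^{2dn}$. Apply Lemma~\ref{lem:count} and \eqref{eq:markov}, each with $\xi=\eps/16$. For a small constant $\gamma$, every pair then has at most $(2d+\eps/8)n$ indices with $\big||a_i^*u|-|a_i^*v|\big|<\gamma$. The pairs with $v=0$ have a net of size $(C/\gamma)^{dn}$, and the same argument gives \eqref{eq:small}.

The matrix $W=zz^*-xx^*$ equals $\pm\|W\|_\op(uu^*-vv^*)$ for one such pair. Computing its two eigenvalues shows that its squared nuclear norm is
\[
(\|x\|^2+\|z\|^2)^2-4|x^*z|^2\ge\|x\|^2\,\dist(z,x)^2 .
\]
So $\|W\|_\op\ge\|x\|\dist(z,x)/2$. Also $|a_i^*Wa_i|\ge\|W\|_\op(|a_i^*u|-|a_i^*v|)^2$. This proves \eqref{eq:qcpr} with $c_0=\gamma^2/2$.

\subsection{Construction and Correctness of $\Halve$}

Given $z$ and $\rho$, let
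\[
Y_i=\big\{\zeta\in\F:\ |\zeta|\le R_0,\ \ |a_i^*z+\rho\zeta|^2=\max(y_i,0)\big\}.
\]
These sets are thin by Lemma~\ref{lem:level}(b). Suppose that $m-k\ge(2d+\eps)n$ and $\dist(z,x)\le\rho$. Choose the phase of $x$ so that $h=(x-z)/\rho$ has norm at most one. Consider a clean index with $|a_i^*x|\ge c_0\|x\|$ and $|a_i^*h|\le R_0-1$. The distance from $a_i^*h$ to the circle that defines $Y_i$ is
\[
\frac1\rho\Big||a_i^*x|-\sqrt{\max(y_i,0)}\Big|\le\frac{\|w\|_\infty}{c_0\|x\|\rho}.
\]
If $\|w\|_\infty\le\sigma c_0\|x\|\rho$, it follows that $\|a_i^*h-Y_i\|\le\sigma$. By \eqref{eq:small} and \eqref{eq:markov}, the groups contain at least $(d+3\eps/4)n-P$ such indices, so \eqref{eq:agree} holds. Thus, for any constant $c>0$, $\Halve$ is correct and $\mathsf{QC}(2d)$ holds for all $x$ with $c\le\|x\|\le1$, with common constants.

\subsection{Proof of Theorem~\ref{thm:pr}}\label{sec:scale}

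Let $y_{(1)}\le\dots\le y_{(m)}$ be the sorted measurements. For each $1\le j\le m/n$ with $y_{(jn)}>0$, put $\lambda_j=\sqrt{2y_{(jn)}}/c_0$. Run Algorithm~\ref{alg:main} on $y/\lambda_j^2$ and multiply its list by $\lambda_j$. Pool these lists together with the zero vector, and select the single output from the pool using the residuals for $y$.

If $\|w\|_\infty>c_0^2\|x\|^2/2$, the zero vector satisfies \eqref{eq:errpr}. Otherwise, by \eqref{eq:small} and \eqref{eq:markov}, at least $n$ clean indices have $c_0\|x\|\le|a_i^*x|\le R_0\|x\|$. Their measurements lie in $[c_0^2\|x\|^2/2,\,2R_0^2\|x\|^2]$. This interval therefore contains some $y_{(jn)}$, and then
\[
c_0/(2R_0)\le\|x/\lambda_j\|\le1 .
\]
Proposition~\ref{prop:loop}, applied to $x/\lambda_j$ and rescaled, proves (a).

For (b), repeat the last paragraph of the proof of Proposition~\ref{prop:loop}. It uses \eqref{eq:upper} only for the accurate member of the list. For the selected member, which may come from any scale, we use \eqref{eq:qcpr}, which holds for every $z$. \qed

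\section{Conclusions}\label{sec:concl}

When the measurement vectors may be sparsely correlated, polynomial running time costs only $\eps n$ extra measurements. Each outlier costs two measurements for unique recovery and one for list recovery, for every nondegenerate analytic sensor. For phase retrieval this determines the trade-off raised in \cite{ZCL}, both for one signal and for all signals at once. It remains open to make the constants practical, and to find the thresholds for recovering all signals at once under a general sensor.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Proofs of the Preliminary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:count}}

Take a union bound over $v$ and over the set of events that occur. The failure probability is at most
\[
(C/\gamma)^q\,2^m\,(C\gamma)^{q+a\xi n}\le(2C^2)^{Cn}(C\gamma)^{a\xi n},
\]
which is at most $e^{-n}$ for small $\gamma$. For the second statement, use a $\gamma$-net of the sphere, with $q=dn$, $a=d$ and the events $|(Gh_0)_i|\le(1+3\sqrt{C/\xi})\gamma$. By \eqref{eq:markov}, moving from $h$ to its net point $h_0$ changes all but $\xi n$ entries by at most $3\sqrt{C/\xi}\,\gamma$. So at most $(1+2\xi)n$ entries of $Gh$ have modulus below $\gamma$. \qed

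\subsection{Proof of Lemma~\ref{lem:lists}}

For a sequence $V_1,V_2,\dots$ in $\cN$, let $U_j$ be the span of the columns of $V_1,\dots,V_{j-1}$, and put $V_j^\perp=(I-\Pi_{U_j})V_j$. Call the sequence \emph{free} if $\|V_j^\perp\|>\nu$ for all $j$.

Fix the sets $Y_{i,\Omega}$ and a free sequence of length $J_0$. The top singular value $s$ of $V_j^\perp$ exceeds $\nu/\sqrt r$. Let $u$ be the corresponding right singular direction, written as a row, and let $\Omega$ be its cell. Condition on the action of the $W_i$ on $U_j$ and on the other left singular vectors of $V_j^\perp$ with nonzero singular value. This determines $W_iV_1,\dots,W_iV_{j-1}$, and leaves $W_iV_j=\mu_i+s\chi_iu$ with independent standard Gaussian $\chi_i$. So, given the earlier terms, $V_j$ belongs to \eqref{eq:admissible} with probability at most $2^P\pi_0^{n_0}$.

By a union bound, the probability that \eqref{eq:admissible} contains a free sequence of length $J_0$, for some choice of the sets, is at most
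\[
e^{(J_0-1)b}\big(|\cN|2^P\pi_0^{n_0}\big)^{J_0}\le e^{-b}.
\]
Outside this event, take a maximal free sequence in \eqref{eq:admissible}. Every element of \eqref{eq:admissible} is within $\nu$ of the space of matrices whose columns lie in the span of the columns of that sequence. This space has real dimension at most $dr^2J_0$. A $3\nu$-separated set projects to a $\nu$-separated subset of its ball of radius $R$, and comparing volumes gives the bound. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

Put $\vartheta=\xi^2/2$, so that $\lambda\le\vartheta^2/2$. Suppose that $\mathsf T$ has $s\ge1$ singular values above $\vartheta$. Let $x_\ell,y_g\in\R^s$ be the rows of the matrices of corresponding left and right singular vectors, so that $\sum_\ell x_\ell x_\ell^T=\sum_gy_gy_g^T=I$. Put $X_\ell=x_\ell x_\ell^T/\|x_\ell\|$ and $Y_g=y_gy_g^T/\|y_g\|$, with the value $0$ for a zero row. For every matrix $Z$ with $\|Z\|=1$,
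\[
\Big\langle Z,\sum_\ell X_\ell\Big\rangle\le\sum_\ell\|Zx_\ell\|\le\sqrt M .
\]
So $\|\sum_\ell X_\ell\|\le\sqrt M$, and likewise $\|\sum_gY_g\|\le\sqrt M$. Since $\sum_\ell\|X_\ell\|^2=\sum_g\|Y_g\|^2=s$, inequality \eqref{eq:ram} gives $\sum\Gamma_{\ell g}\langle X_\ell,Y_g\rangle\le1+\lambda s$. By the Cauchy--Schwarz inequality,
\[
(s\vartheta)^2\le\Big(\sum\Gamma_{\ell g}|\langle x_\ell,y_g\rangle|\Big)^2\le\Big(\sum\Gamma_{\ell g}\|x_\ell\|\|y_g\|\Big)\Big(\sum\Gamma_{\ell g}\langle X_\ell,Y_g\rangle\Big)\le s(1+\lambda s).
\]
Hence $s\le s_0:=\lceil2/\vartheta^2\rceil$.

To compute $U$, let $j=\lceil\log_2M\rceil$ and form $\mathsf W=(\mathsf T\mathsf T^T)^j$. This costs $O(M^2\log M)$ operations, because $\mathsf T$ is sparse. Select $2s_0$ columns of $\mathsf W$ greedily, each time taking one farthest from the span of those already selected, and let $U$ be their span. The successive distances do not increase. Their product is at most the product of the top $2s_0$ singular values of $\mathsf W$, which is at most $\vartheta^{2js_0}$ since $\|\mathsf T\|_\op\le1$. So every column of $\mathsf W$ is within $\vartheta^j$ of $U$. For a unit vector $f\perp U$, Jensen's inequality gives
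\[
\|\mathsf T^Tf\|^{2j}\le f^T\mathsf Wf\le\sqrt M\vartheta^j\le(2\vartheta)^j=\xi^{2j}.
\]
This is the required bound. \qed

\subsection{Proof of Lemma~\ref{lem:level}}

(a) Cut a real line of direction $u$ into intervals of length $\min\{1,c/(2K)\}$. Boundedly many of them meet $Y$. On each of these, $f$ is monotone with slope at least $c/2$ in absolute value, so $Y$ occupies length at most $4s/c$. For a complex line, integrate this bound over the parallel real lines that meet the ball.

(b) Over $\R$ the neighborhood has length at most $4s$, and both claims follow. Over $\C$, the part of a circle inside a disc of radius $R$ has length at most $2\pi R$, because perimeter is monotone on convex sets. Integrating over the radii within $s$ of $\varrho$ gives the area bound $4\pi Rs$, for every $R>0$. Since $e^{-|\zeta|^2}=\int_{|\zeta|}^\infty2Re^{-R^2}\,dR$, the Gaussian measure is at most $8s\int_0^\infty R^2e^{-R^2}\,dR$. \qed

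\section{Proof of Theorem~\ref{thm:lower}}

(a) By Fubini's theorem, for some realization of the vectors the decoder succeeds on a set $\mathcal E\subset\cX$ of positive volume. Suppose that $\|Z\|\le4\Lambda$ and $\dist(Z,X)\le C\omega$. The minimizing $Q$ has a bounded inverse, so $X$ is within $O(\omega)$ of the linear space $Z\F^{r\times r}$, whose real dimension is at most $pr$. Thus one estimate serves a set of signals of volume $O(\omega^{p(n-r)})$.

Let the noise round the first $m-k$ measurements to multiples of $\omega$, and let the outliers set the rest to zero. The decoder sees $O(\omega^{-(m-k)})$ different inputs. So $\mathcal E$ has volume $O(\omega^{p(n-r)-(m-k)})$, and letting $\omega\to0$ gives $m-k\ge p(n-r)$.

If $L=1$, classify the signals of $\mathcal E$ by their first $\max(m-2k,0)$ rounded measurements. Two signals $X,X'$ in one class have a common input: use these rounded values, then up to $k$ measurements of $X$, then the remaining measurements of $X'$. The output is accurate for both, so $X'$ is within $O(\omega)$ of $X\F^{r\times r}$. Each class therefore has volume $O(\omega^{p(n-r)})$, and the same count gives $m-2k\ge p(n-r)$.

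(b) Fewer than $m_*$ intensity measurements never determine all signals up to a global phase. This is proved in \cite{BCE} over $\R$ and in \cite{HMW} over $\C$; see \cite[Section~2]{BCMN}. If $m-2k<m_*$, two inequivalent nonzero signals agree on all but at most $2k$ measurements. They have a common input as in (a), so $L=1$ is impossible.

If $m-k<m_*$, there are inequivalent $x_1,x_2$ with the same first $m-k$ measurements. Let the outliers set the other measurements to zero. If $x_1,x_2$ are linearly dependent, some $u\ne0$ is orthogonal to the first $m-k$ vectors. All signals $su$ with $1\le s\le2$ then give the same input, and $L$ estimates cannot serve them as $\omega\to0$. Otherwise $u=x_1+x_2$ and $v=x_1-x_2$ are independent, and
\[
|a_i^*(u+sv)|^2=|a_i^*u|^2+s^2|a_i^*v|^2\qquad(i\le m-k,\ s\in\R).
\]
For small $s_0$, all the signals $u+sv$ with $0\le s\le s_0$ are therefore consistent with one input at a noise level $\omega=O(s_0^2)$. The distance between $u+sv$ and $u+s'v$ is at least $c|s-s'|$, with $c>0$ depending only on $u$ and $v$. So the list must have at least $c'/s_0$ elements, which exceeds $L$ for small $s_0$. \qed

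\end{document}
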